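# Black-Box Complexity of Pairwise Dominance: Solving Every Bilinear Game with a Polynomial Archive

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Several co-evolutionary algorithms select by pairwise dominance, a relation that is intransitive and reveals no payoff values. Their known runtime guarantees concern individual benchmarks. We study what the relation can achieve on entire classes of zero-sum games.

We prove that an expected $O(n^5\log n)$ dominance tests find an exact pure Nash equilibrium of every pseudo-Boolean bilinear game, or show that none exists. The coefficients may be arbitrary reals, and the archive has expected size $O(n^3)$. The proof shows that, apart from ties, the only obstacle to a small archive is a long generalised rock–paper–scissors cycle. In contrast, the local search RLS-PD needs $\Omega(2^n)$ tests on some bilinear games. Polynomial computation time is impossible for any dominance-based algorithm unless $\mathrm{NP}=\mathrm{RP}$, even on games that payoff values make easy.

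For arbitrary $m\times m$ games with a strict equilibrium, we show that the optimal number of tests is $\Theta(m\log m)$. With $S\le m$ bits of memory, it is $m^{2\pm o(1)}/S$. Large archives are therefore necessary in general.

**CCS CONCEPTS:** Theory of computation → Optimization with randomized search heuristics.

**KEYWORDS:** Competitive coevolution, Black-box complexity, Pairwise dominance, Archives

## 1 INTRODUCTION

Competitive co-evolutionary algorithms (CoEAs) evolve solutions together with the opponents that test them. Since the work of Hillis [16], they have been used on adversarial problems whose strategy spaces are discrete and too large to enumerate. Their main weakness is that progress is relative. Each step can improve on the previous one while the search moves in a circle.

Lehre [18] introduced the pairwise dominance relation and proved that a population-based CoEA using it approximates the equilibrium of some instances of the Bilinear problem. Hevia Fajardo, Lehre and Lin [15] analysed RLS-PD, which evolves a single pair by one-bit mutations. On a variant called Bilinear\*, with the equilibrium near the centre of the search space, it finds the equilibrium in expected time $O(n^{1.5})$ and then loses it unless an archive is added. They asked what happens on more complex landscapes, and what difference populations, mutation, crossover and other evaluation methods make.

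Later work gave tail bounds for RLS-PD [19], an analysis of the Diagonal game [21], and conditions for retaining a strict equilibrium [1]. Lehre and Lin [20] proved a No Free Lunch theorem and black-box lower bounds for algorithms that observe payoffs. For classical evolutionary algorithms, comparisons are known to suffice on all linear functions [10]. To our knowledge, no dominance-based algorithm was known to solve all bilinear games with polynomially many tests.

For unstructured $m\times m$ games, the closest work concerns saddlepoints of matrices. Llewellyn, Tovey and Trick [22] showed that ties can force $\Omega(m^2)$ queries, and that a strict saddlepoint can be found in time $O(m^{1.59})$. This was improved to $O(m\log m)$ [2], to $O(m\log^* m)$ [7], and finally to $O(m)$, first with randomisation [8] and then without [6]. These near-linear algorithms compare entries that share neither a row nor a column. Pairwise dominance cannot make such comparisons.

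### 1.1 Our Contributions

We address the questions of [15] for the whole class of algorithms that use pairwise dominance.

First, we show that polynomially many tests solve every pseudo-Boolean bilinear game exactly (Theorem 3.1). The same holds for every game of constant degree with a strict equilibrium. The algorithm samples pairs that its archive has not ruled out, and adds their offspring to the archive. Its analysis rests on a structural lemma that holds in every zero-sum game: if crossover among some pairs rules out none of them, then the pairs form a cycle or a plateau.

We then identify the limits of this result. RLS-PD needs exponential time on a bilinear game with small integer coefficients, with or without its archive (Theorem 3.5). The computation between tests cannot be polynomial in general unless $\mathrm{NP}=\mathrm{RP}$ (Theorem 3.6). It can be quasi-polynomial when the coefficients are small integers and the equilibrium is strict (Theorem 3.7).

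Finally, we treat arbitrary games, where long cycles do occur. Finding a strict equilibrium takes $\Theta(m\log m)$ tests (Theorems 4.1 and 4.4). We also determine the trade-off between tests and memory up to a factor $m^{o(1)}$ (Theorem 4.5).

We use several earlier ideas. The sampling argument in Section 3 is in the spirit of Clarkson [5] and of Kane, Lovett and Moran [17], and we apply a theorem of [17] to each player separately. The sampling in Section 4 is related to min-wise hashing [4] and local sorting [13]. The memory lower bound adapts Yao's multi-scale argument for element distinctness [23].

## 2 PRELIMINARIES

A game is a function $g:\mathcal X\times\mathcal Y\to\mathbb R$ on finite sets with at least two elements each. The *predator* $x$ chooses a row and maximises $g$. The *prey* $y$ chooses a column and minimises it. A pair $(x^*,y^*)$ is a (pure Nash) *equilibrium* if
$$g(x,y^*)\le g(x^*,y^*)\le g(x^*,y)\quad\text{for all }x,y.$$
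It is *strict* if the inequalities are strict for $x\ne x^*$ and $y\ne y^*$. A strict equilibrium is the only equilibrium of its game.

**Definition 2.1** ([18])**.** The pair $(s,t)$ *dominates* $(x,y)$ if $g(s,y)\ge g(s,t)\ge g(x,t)$.

A *test* asks whether one pair dominates another. A *dominance algorithm* is a randomised algorithm that accesses $g$ only through tests. Two tests give a three-way *comparison* of two entries in the same row or column. Conversely, two such comparisons answer a test. As usual in black-box complexity, we count tests unless we explicitly refer to computation time.

RLS-PD [15] is a dominance algorithm. It starts from a uniformly random pair of bit strings, repeatedly flips one uniformly chosen bit, and accepts the new pair if it dominates the old one.

A pair is an equilibrium exactly when it dominates all pairs. We rule out pairs with a slightly stronger relation, a form of the certificates used in [7].

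**Definition 2.2.** The pair $(s,t)$ *beats* $(x,y)$ if it dominates $(x,y)$ and $g(s,y)>g(x,t)$.

An equilibrium is never beaten, because $g(s,y^*)\le g(x^*,y^*)\le g(x^*,t)$.

### 2.1 Classes of Games

A game on $\mathcal X=\mathcal Y=\{0,1\}^n$ is *bilinear* if
$$g(x,y)=x^{\mathsf T}Ay+b^{\mathsf T}x+c^{\mathsf T}y+c_0$$
for real coefficients, which are unknown to the algorithm. The Bilinear problem of [18] is a special case in which $A$ is the all-ones matrix.

More generally, $g$ has *degree* $d\ge1$ if all functions $g(\cdot,y)$ and $g(x,\cdot)$ are polynomials of degree at most $d$. Its payoff matrix then has rank at most $D:=\sum_{i\le d}\binom ni$. In particular, bilinear games have rank at most $n+1$.

The *plateau size* of a game is the largest number of times that a value occurs in one row or column. A game of plateau size 1 is *tie-free*.

For upper bounds, a game with a strict equilibrium may be assumed tie-free. Number the strategies, using binary values for bit strings, and add $\varepsilon$ times the sum of the two numbers to each payoff. For small $\varepsilon>0$, this removes the ties and preserves both the equilibrium and the degree. Each comparison in the new game is determined by the same comparison in the old one.

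**Definition 2.3.** Pairs $(x_i,y_i)$, indexed modulo $N\ge3$, form a *cycle* of length $N$ if for every $i$,
$$g(x_i,y_{i+1})<g(x_i,y_{i+2})<\dots<g(x_i,y_{i+N-1}),$$
$$g(x_{i-1},y_i)<g(x_{i-2},y_i)<\dots<g(x_{i-N+1},y_i).$$
Let $\kappa(g)$ be the largest length of a cycle, or 2 if there is none.

Rock–paper–scissors is a cycle of length 3.

### 2.2 Drift Theorems and Other Tools

**Theorem 2.4** (Additive and multiplicative drift [14, 9])**.** *Let $(X_t)$ be a process on a finite set of non-negative integers, adapted to $(\mathcal F_t)$, with $X_0\ge1$ fixed. Let $T$ be its hitting time of 0, and let $\delta>0$.*

1. *If $\mathrm E(X_t-X_{t+1}\mid\mathcal F_t)\ge\delta$ for $t<T$, then $\mathrm E(T)\le X_0/\delta$.*
2. *If $\mathrm E(X_t-X_{t+1}\mid\mathcal F_t)\ge\delta X_t$ for $t<T$, then $\mathrm E(T)\le(1+\ln X_0)/\delta$.*

**Theorem 2.5** ([17, Corollary 1.9])**.** *Let $H\subseteq\{-1,0,1\}^D$. There is a deterministic algorithm that, for any unknown $\theta\in\mathbb R^D$, determines $\operatorname{sgn}\langle h,\theta\rangle$ for all $h\in H$. It makes $O(D\log D\log|H|)$ queries, each of the form $\operatorname{sgn}\langle h,\theta\rangle$ or $\operatorname{sgn}\langle h-h',\theta\rangle$ with $h,h'\in H$.*

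We also need a special case of the Schwartz–Zippel lemma with multiplicities.

**Lemma 2.6** ([11])**.** *A non-zero real polynomial of degree at most $R$ has expected order of vanishing at most $R/2$ at a uniformly random point of $\{0,1\}^n$.*

## 3 AN ARCHIVE SOLVES EVERY BILINEAR GAME

For each pair $z$ that is not an equilibrium, fix a pair $\operatorname{mut}(z)$ in which one player has switched to a strictly better strategy. In a bilinear game, we take the first improving one-bit flip. Such a flip exists because the payoff is affine in each player's bits.

**Algorithm 1** Archive CoEA with Pairwise Dominance.

1. Initialise the archive $\mathcal A:=\emptyset$.
2. Let $C$ be the set of pairs that no member of $\mathcal A$ beats. If $C=\emptyset$, report that there is no equilibrium.
3. Sample $(x,y)$ and $(x',y')$ independently and uniformly from $C$.
4. If $(x,y)$ is an equilibrium, return it.
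5. Add the crossover $(x,y')$ and the mutant $\operatorname{mut}(x,y)$ to $\mathcal A$, and go to Line 2.

The output is always correct, since equilibria never leave $C$. Our main result bounds the cost.

**Theorem 3.1.** *The following bounds hold in expectation.*

1. *On every bilinear game, Algorithm 1 stops after $O(n^3)$ iterations and can be implemented with $O(n^5\log n)$ tests.*
2. *On every tie-free game, it stops after $O(\kappa(g)^2\log(|\mathcal X||\mathcal Y|))$ iterations.*
3. *For fixed $d$, on every game of degree $d$ with a strict equilibrium, it can be implemented with $O(n^{3d+2}\log n)$ tests after breaking ties.*

The bounds do not depend on the coefficients. They also survive any unknown strictly increasing transformation of the payoffs.

The idea is to use $|C|$ as a potential function. If its drift were small, a large random sample from $C$ would contain many pairs whose offspring beat none of the others. The next lemma shows that such a family is very rigid.

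**Lemma 3.2** (Cycle or plateau)**.** *Let $g$ be any game, and let $z_i=(x_i,y_i)$ for $1\le i\le N$, where $N\ge3$ and repetitions are allowed. Suppose that $(x_i,y_j)$ does not beat $z_k$ for any distinct $i,j,k$. Then either the pairs form a cycle after reordering, or all payoffs $g(x_i,y_j)$ with $i\ne j$ are equal.*

*Proof.* Write $g_{ij}=g(x_i,y_j)$. For distinct indices, put
$$\rho(i,j,k)=\operatorname{sgn}(g_{ik}-g_{ij}),\qquad \gamma(i,j,k)=\operatorname{sgn}(g_{ij}-g_{kj}).$$
The hypothesis says that $\rho+\gamma\le0$ everywhere.

The function $\rho$ changes sign when $j$ and $k$ are exchanged, and $\gamma$ changes sign when $i$ and $k$ are exchanged. Hence $\rho+\gamma$ sums to zero over the six orderings of any triple, which forces $\gamma=-\rho$. It follows that $\rho$ changes sign under every transposition. In particular, it is invariant under rotation.

Suppose that $\rho(i,j,k)=0$ for some triple. Then $g_{ij}=g_{ik}$, $g_{ji}=g_{jk}$ and $g_{ki}=g_{kj}$. For any fourth index $l$,
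$$\rho(i,j,l)=\rho(i,k,l)=-\rho(k,i,l)=-\rho(k,j,l)=\rho(j,k,l)=\rho(j,i,l)=-\rho(i,j,l).$$
So replacing one index of a zero triple gives another zero triple, and $\rho=\gamma=0$ everywhere. The off-diagonal entries are then constant along each row and each column. Since $N\ge3$, they are all equal.

Otherwise $\rho$ never vanishes. Reorder the pairs so that $g_{12}<\dots<g_{1N}$. For $1<i<j<k$, rotation gives $\rho(j,k,1)=\rho(j,1,i)=1$, that is, $g_{jk}<g_{j1}<g_{ji}$. Thus $\rho(i,j,k)=\rho(j,k,i)=1$. Therefore $\rho=1$ and $\gamma=-1$ on every triple in cyclic order. These are the two conditions of Definition 2.3. □

Long cycles require large rank.

**Lemma 3.3.** *If the payoff matrix has rank $r$, then $\kappa(g)\le2r+3$.*

*Proof.* Take a cycle of length $N\ge4$ and put $K=\lfloor N/2\rfloor$. Let $B_{ab}=g(x_{2a-1},y_{2b})$ for $1\le a,b\le K$, and read the indices of $B$ modulo $K$. Then $B_{a,a}<B_{a,a+1}<\dots<B_{a,a+K-1}$. So the matrix $\Delta_{ab}=B_{ab}-B_{a,b-1}$ has positive off-diagonal entries and zero row sums.

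Suppose that $\Delta u=0$, and let $u_a$ be a largest coordinate of $u$. Then $\sum_{b\neq a}\Delta_{ab}(u_b-u_a)=0$, so $u$ is constant. Hence $K-1=\operatorname{rank}\Delta\le\operatorname{rank}B\le r$. □

Crossover thus makes progress except on plateaus. On a plateau, mutation does.

**Lemma 3.4.** *Let $g$ be bilinear and $N=5n+3$, or let $g$ be tie-free and $N=\kappa(g)+1$. Among any $N$ non-equilibrium pairs $z_i=(x_i,y_i)$, some $z_k$ is beaten by $(x_i,y_j)$ with $i,j,k$ distinct, or by $\operatorname{mut}(z_i)$ with $i\ne k$.*

*Proof.* Suppose that no such crossover beats any $z_k$. In both cases $N>\kappa(g)$, using Lemma 3.3 for bilinear games. By Lemma 3.2, there is a $v$ with $g(x_i,y_j)=v$ for all $i\ne j$.

If $g$ is tie-free, all the $z_i$ must be equal. Then $\operatorname{mut}(z_1)$ beats $z_2$.

If $g$ is bilinear, so is $g-v$. The diagonal matrix $(g(x_i,y_j)-v)_{ij}$ therefore has rank at most $n+1$, and more than $4n$ indices satisfy $g(x_i,y_i)=v$. A one-bit flip is described by the player, the position and the old bit value, which gives $4n$ types. Hence two of these indices, $i$ and $k$, have mutations of the same type.

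Suppose that the prey is mutated. The change in payoff caused by a flip of this type is a function $f(x)$ of the predator alone. Name the two indices so that $f(x_k)\le f(x_i)<0$, and write $\operatorname{mut}(z_i)=(x_i,y')$. Then
$$g(x_i,y_k)=v>v+f(x_i)=g(x_i,y')\ge v+f(x_k)=g(x_k,y').$$
So $\operatorname{mut}(z_i)$ beats $z_k$. The case of a mutated predator is symmetric. □

*Proof of Theorem 3.1.* Take $N$ from Lemma 3.4 and consider an iteration with $C\ne\emptyset$. For the analysis, draw $z_1,\dots,z_{2N}$ independently and uniformly from $C$. Define

- $p_1=\Pr(z_1\text{ is an equilibrium})$,
- $p_2=\Pr(z_1\text{ is not an equilibrium and }\operatorname{mut}(z_1)\text{ beats }z_2)$,
- $p_3=\Pr((x_1,y_2)\text{ beats }z_3)$.

Call an index $k$ *hit* if $z_k$ is an equilibrium or is beaten by an offspring of other sampled pairs as in Lemma 3.4. By that lemma, fewer than $N$ indices are not hit. By symmetry, each index is hit with probability at least $1/2$. A union bound gives
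$$p_1+2Np_2+4N^2p_3\ge\tfrac12,\qquad\text{so}\qquad\max\{p_1,p_2,p_3\}\ge\frac1{10N^2}.$$

Let the potential be $|C|$, or 0 once an equilibrium has been returned. Its expected decrease in one iteration is at least $p_i|C|$ for each $i$. By multiplicative drift, it reaches 0 within $10N^2(1+\ln(|\mathcal X||\mathcal Y|))$ expected iterations. This proves both iteration bounds. By Lemma 3.3, it also gives $O(D^2n)$ iterations in part 3.

It remains to implement an iteration. Let $\varphi(x)\in\{0,1\}^D$ list the monomials of degree at most $d$, with $d=1$ in part 1. Fix a pair $(s,t)$, and write $g(x,t)=\langle\varphi(x),\theta\rangle$ for an unknown $\theta$. Apply Theorem 2.5 to
$$H=\{\varphi(x)-\varphi(s):x\in\{0,1\}^n\}.$$
Every query is a comparison in column $t$. So $O(nD\log D)$ tests determine the sign of $g(x,t)-g(s,t)$ for all $x$. In the same way, we obtain the sign of $g(s,y)-g(s,t)$ for all $y$.

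These signs determine which pairs $(s,t)$ beats, whether it is an equilibrium, and a choice of $\operatorname{mut}(s,t)$. We need them for three pairs per iteration. The expected total is $O(n^2D^3\log D)$ tests, which proves parts 1 and 3. □

Some polynomial dependence on $\kappa$ is necessary in part 2. The tie-free game $g(i,j)=(j-i)\bmod N$ on $\mathbb Z_N$ has $\kappa=N$ and no equilibrium. A pair $(i,j)$ beats $(k,k)$ only if $j=k$, so the archive needs $N$ members before $C$ is empty.

### 3.1 Lower Bounds

The implementation above compares distant strategies. One-bit comparisons are not enough, whatever the algorithm stores.

**Theorem 3.5.** *For $z\in\{0,1\}^n$, write $p=x\oplus z$ and $q=y\oplus z$, and let*
$$g_z(x,y)=2|p|_1|q|_1-(2n+2)\langle p,q\rangle-|p|_1+|q|_1.$$
*This game is bilinear and has the strict equilibrium $(z,z)$. Every algorithm whose tests involve two pairs differing in one bit needs $\Omega(2^n)$ expected tests on some $g_z$. RLS-PD needs $\Omega(2^n)$ expected iterations on every $g_z$, also with the archive of [15].*

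*Proof.* The vectors $p$ and $q$ are affine in $x$ and $y$. Moreover, $g_z(x,z)=-|p|_1$ and $g_z(z,y)=|q|_1$. This proves the first claim.

Raising $p_i$ from 0 to 1 changes the payoff by $2|q|_1-(2n+2)q_i-1$. If $y\ne z$, this is positive for $q_i=0$ and negative for $q_i=1$. Raising $q_i$ changes the payoff by $2|p|_1-(2n+2)p_i+1$, which is positive for $p_i=0$ and negative for $p_i=1$.

So, until the prey $z$ occurs in a test, all answers follow a rule that does not depend on $z$. The predator gains by flipping bit $i$ if $x_i=y_i$, and loses otherwise. The opposite holds for the prey.

Under this rule, $T$ tests and one output involve at most $2T+1$ prey. A uniformly random $z$ is among them with probability at most $(2T+1)2^{-n}$, which gives the lower bound. The runtime distribution of RLS-PD is the same for all $z$, and its archive does not influence which pairs it generates. □

A direct implementation of Algorithm 1 performs exponential computation between tests. The next result shows that a computational barrier is inherent in pairwise dominance.

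**Theorem 3.6.** *Consider bilinear games with $B$-bit integer coefficients and a strict equilibrium. With access to payoff values, the equilibrium can be found in computation time polynomial in $n$ and $B$. If a dominance algorithm achieves this in expectation, then $\mathrm{NP}=\mathrm{RP}$.*

*Proof.* The $(n+1)^2$ payoffs at pairs of zero or unit vectors determine the coefficients. Extend $g$ to $[0,1]^n\times[0,1]^n$. By strictness and affinity, $g(x,y^*)<g(x^*,y^*)$ for every real $x\ne x^*$ in the cube. Hence $x^*$ is the unique maximiser of
$$\min_y g(x,y)=b^{\mathsf T}x+c_0+\sum_j\min\{0,(A^{\mathsf T}x+c)_j\}.$$
Linear programming finds $x^*$, and $y^*$ is the best response to it.

For the second claim, take a Subset Sum instance with positive integers $a_1,\dots,a_n$ and target $\tau$. Let $\omega(x)=\sum_i(2^na_i+2^{i-1})x_i$, which is injective on $\{0,1\}^n$. Suppose that $z$ is a solution, and define
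$$g(x,y)=(n+1)\bigl(\omega(x)-\omega(z)\bigr)\bigl(\omega(y)-\omega(z)\bigr)-|x\oplus z|_1+|y\oplus z|_1.$$
This is a bilinear game with the strict equilibrium $(z,z)$. Its coefficients have polynomially many bits.

If $y$ is not a solution, then $\omega(y)-\omega(z)$ is a non-zero integer with the sign of $\langle a,y\rangle-\tau$. Since Hamming distances differ by at most $n$,
$$\operatorname{sgn}\bigl(g(x,y)-g(x',y)\bigr)=\operatorname{sgn}\bigl(\omega(x)-\omega(x')\bigr)\operatorname{sgn}\bigl(\langle a,y\rangle-\tau\bigr).$$
The same formula holds with the players exchanged.

We can therefore answer all tests without knowing $z$, until a solution occurs in a test or in the output. Simulate the algorithm for twice its expected time bound, and accept if a solution occurs. This accepts solvable instances with probability at least $1/2$ and never accepts unsolvable ones. □

### 3.2 Faster Computation for Small Coefficients

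The reduction uses exponentially large coefficients. For polynomially bounded ones, such as those in Theorem 3.5, quasi-polynomial time suffices. The dimension argument below follows ideas on matrix spaces of bounded rank [12, 3].

**Theorem 3.7.** *For bilinear games with a strict equilibrium and integer coefficients in $[-W,W]$, some dominance algorithm finds the equilibrium in expected computation time $2^{O(\log^3(nW))}$.*

*Proof.* Write $g(x,y)=\hat x^{\mathsf T}G\hat y$, where $\hat x=(1,x)$ and $\hat y=(1,y)$. Let $r$ be the least integer with $2^r>2W(n+1)^2+1$. Then $g$ takes fewer than $2^r$ values. We maintain a linear space $\mathcal L$ of matrices that contains $G$, starting with all matrices.

Suppose that $\dim(\mathcal L\hat y)>r$ for a Boolean $y$. Then there are $r$ bit positions $i$ for which the functionals $Q\mapsto(Q\hat y)_i$ are independent on $\mathcal L$. Two of the $2^r$ predators supported on these positions tie against $y$, and sorting finds them. The tie is a linear equation satisfied by $G$ but not by all of $\mathcal L$, so it reduces $\dim\mathcal L$. The same works with the players exchanged.

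Let $R=\max_u\dim(\mathcal Lu)$ and $R'=\max_u\dim(u^{\mathsf T}\mathcal L)$, over real vectors $u$. We claim that $\dim\mathcal L\le R+RR'$.

Choose $u_0$ attaining $R$ and put $V=\mathcal Lu_0$. The matrices $Q\in\mathcal L$ with $Qu_0=0$ form a subspace of codimension $R$. Each such $Q$ satisfies $Qu\in V$ for all $u$, since otherwise $\dim(\mathcal L(u_0+\varepsilon u))>R$ for small $\varepsilon>0$. So $Q$ is determined by $R$ fixed rows, each of which ranges over a space of dimension at most $R'$. This proves the claim.

While $\dim\mathcal L>4r+16r^2$, we therefore have $R\ge4r$ or $R'\ge4r$. Assume the former. Some $R\times R$ minor of the linear map $Q\mapsto Q\hat y$ is a non-zero polynomial in $y$ of degree at most $R$. At each $y$, it vanishes to order at least $R-\dim(\mathcal L\hat y)$. By Lemma 2.6, a uniformly random Boolean $y$ satisfies $\mathrm E(\dim(\mathcal L\hat y))\ge R/2$. Hence $\dim(\mathcal L\hat y)>R/4\ge r$ with probability at least $1/3$.

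Trying one random prey and one random predator at a time, we reach $\dim\mathcal L\le4r+16r^2$ after $O(n^2)$ expected trials. A matrix in $\mathcal L$ is determined by $\dim\mathcal L$ suitable entries, so we can enumerate $(2W+1)^{O(r^2)}$ possibilities for $G$. For each, compute a pair as in Theorem 3.6. If it is Boolean, check it against its $2n$ neighbours. □

## 4 GENERAL GAMES ARE AS HARD AS SORTING

We now drop all algebraic assumptions. Let $|\mathcal X|=m\le M=|\mathcal Y|$.

**Theorem 4.1.** *Given a bound $w$ on the plateau size, some dominance algorithm finds all equilibria with an expected $O(M\log m+w^3M)$ tests. In particular, $O(M\log m)$ tests suffice for every game with a strict equilibrium. The expected computation time is polynomial in $M$.*

For example, suppose that $g$ depends only on $|x|_1$ and $|y|_1$, and that the resulting $(n+1)\times(n+1)$ game has bounded plateau size. Then $O(n\log n)$ tests suffice. This includes Bilinear\* [15], with $w=3$, for all parameters with $\alpha n$ and $\beta n$ integral.

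We view a set $C$ of candidate pairs as a bipartite graph on the strategies. Each round removes a constant fraction of its edges in expectation, using crossovers with one random reference pair. Sorting all strategies in every round would cost an extra logarithmic factor, so we sort only a small set of witnesses.

**Algorithm 2** One pruning round.

*Require:* at most $m$ strategies per player, and candidates $C$ with $k:=|C|/m\ge256w$.

1. Sample $(s,t)$ uniformly from $C$. Give every strategy an independent uniform priority in $[0,1]$.
2. Call a strategy $v$ *active* if $\deg v\ge k/8$. Its *witness* $\sigma(v)$ is its neighbour of least priority.
3. An active predator $x$ is *armed* if $g(x,\sigma(x))\le g(s,\sigma(x))$. An active prey $y$ is *armed* if $g(\sigma(y),y)\ge g(\sigma(y),t)$.
4. Sort the distinct witnesses that are prey by $g(s,\cdot)$, and those that are predators by $g(\cdot,t)$.
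5. For each prey $y$, list its armed neighbours $x$ by $g(s,\sigma(x))$. Make nine steps of binary search for $g(s,y)$ in this list. Mark $(x,y)$ whenever this establishes $g(s,\sigma(x))<g(s,y)$.
6. Symmetrically, for each predator $x$ and its armed neighbours $y$, mark $(x,y)$ whenever nine steps establish $g(\sigma(y),t)>g(x,t)$.
7. Remove all marked pairs from $C$.

**Lemma 4.2.** *A round removes no equilibrium. In expectation, it removes at least $|C|/256$ pairs and uses $O(m+(m\log m)/\sqrt k)$ tests.*

*Proof.* A pair marked in Line 5 is beaten by $(s,\sigma(x))$. A pair marked in Line 6 is beaten by $(\sigma(y),t)$. So no equilibrium is removed.

Call an edge $(x,y)$ *good for $x$* if $g(x,y)\le g(s,y)$, and *good for $y$* if $g(x,y)\ge g(x,t)$. Let $a_v$ count the edges that are good for $v$.

An edge that is good for neither endpoint satisfies $g(s,y)<g(x,t)$. Exchanging $(s,t)$ and $(x,y)$ reverses this inequality, so it holds for at most half of the edges in expectation. The inactive strategies have total degree at most $2m\cdot k/8=|C|/4$. Hence
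$$\mathrm E\Bigl(\sum_{v\text{ active}}a_v\Bigr)\ge\frac{|C|}4.\tag{1}$$

First suppose that the binary searches run to completion. Given $(s,t)$, the witness of an active predator $x$ is uniform among its neighbours. Its good edges give at least $a_x(a_x-w)/2$ ordered pairs of neighbours $(y',y)$ with $g(s,y')<g(s,y)$. For each of them, $\sigma(x)=y'$ leads to a mark on $(x,y)$.

The same holds for prey. So an active $v$ causes at least $a_v^2/(2\deg v)-w/2$ marks in expectation. By the Cauchy–Schwarz inequality, Jensen's inequality and (1), the expected number of marks is at least
$$\frac{\mathrm E\bigl((\sum_{v\text{ active}}a_v)^2\bigr)}{4|C|}-wm\ge\frac{|C|}{64}-wm\ge\frac{3|C|}{256}.$$
Stopping after nine steps leaves at most a $2^{-9}$ fraction of each list undecided. This loses at most $|C|/256$ marks. Each pair is marked at most twice, so at least $|C|/256$ pairs are removed in expectation.

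All lines except Line 4 use $O(m)$ tests. In expectation, at most $2m/\sqrt k$ strategies have priority at most $1/\sqrt k$. An active strategy has a witness of larger priority with probability at most $e^{-\sqrt k/8}\le8/\sqrt k$. So the expected number of distinct witnesses is at most $18m/\sqrt k$, which bounds the cost of sorting. □

*Proof of Theorem 4.1.* Split $\mathcal Y$ into $\lceil M/m\rceil$ sets $\mathcal Y'$ of size at most $m$. For each, start with $C=\mathcal X\times\mathcal Y'$ and repeat Algorithm 2 until $|C|<256wm$.

By Lemma 4.2 and additive drift, at most 512 rounds in expectation start with $2^j\le k<2^{j+1}$. The expected cost for each set is therefore
$$\sum_{0\le j\le\log_2m}O\bigl(m+2^{-j/2}m\log m\bigr)=O(m\log m).$$

In total, $O(wM)$ pairs survive, including all equilibria. Pass them through the archive of [15]: a new pair is inserted if it dominates all members, and members that do not dominate it are deleted. Every equilibrium is inserted and kept.

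Any two members $(x,y)$ and $(x',y')$ dominate each other, which forces $g(x,y')=g(x,y)=g(x',y)$. So the archive never has more than $w^2$ members, and this stage costs $O(w^3M)$ tests. Finally, check each remaining member against its row and column. □

### 4.1 Lower Bound

The hard instances hide the equilibrium in a long cycle. Give each strategy $v$ a distinct *key* $\pi(v)\in[0,1)$, and regard this interval as a circle. Let
$$g_0(x,y)=(\pi(y)-\pi(x))\bmod1,$$
the length of the closed arc from $\pi(x)$ forward to $\pi(y)$. The answer to a test in $g_0$ depends only on the relative order of the keys involved.

Call $(x^*,y^*)$ *critical* if $\pi(x^*)$ is the first predator key after $\pi(y^*)$. For such a pair, obtain $g^*$ from $g_0$ by adding 2 to every entry whose arc contains $\pi(x^*)$, and then setting $g^*(x^*,y^*)=1$.

**Lemma 4.3.** *The pair $(x^*,y^*)$ is a strict equilibrium of $g^*$. Every comparison that does not involve this entry has the same result in $g^*$ and $g_0$.*

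*Proof.* All arcs in row $x^*$ contain $\pi(x^*)$, so the other entries of this row exceed 2. By criticality, no other arc in column $y^*$ contains $\pi(x^*)$, so the other entries of this column are below 1. The arcs within any row or column are nested, so adding 2 preserves their order. □

A test *touches* the three entries in Definition 2.1. We treat the output as a final test of a pair against itself. Suppose that $(x^*,y^*)$ is drawn uniformly from a set $K$ of critical pairs, which may depend on the keys. The runs on $g^*$ and $g_0$ agree until this entry is touched. Therefore, within any budget of tests,
$$\Pr(\text{success on }g^*)\le\mathrm E(\text{fraction of }K\text{ touched by the run on }g_0).\tag{2}$$

**Theorem 4.4.** *Let $M>16$. Suppose that a dominance algorithm uses at most $T$ tests and finds the equilibrium with probability at least $1/2$ in every game with a strict equilibrium. Then $T>(M\log_2m)/32$. Hence the worst-case expected number of tests is $\Omega(M\log m)$.*

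*Proof.* Space the predator keys equally, and draw the prey keys independently and uniformly. Let $K$ contain all critical pairs. Each prey belongs to exactly one of them, and the corresponding predators are independent and uniform.

Fix the random bits of the algorithm. There are at most $2^T$ answer sequences. Each determines at most $3T$ touched entries, which have at most $8^T$ subsets. A fixed set of at least $M/4$ entries lies in $K$ with probability at most $m^{-M/4}$.

So the run on $g_0$ touches at least a quarter of $K$ with probability at most $16^Tm^{-M/4}$. If $T\le(M\log_2m)/32$, then (2) bounds the success probability by $1/4+m^{-M/8}<1/2$. The claim about expectations follows from Markov's inequality. □

### 4.2 Large Archives Are Necessary

An algorithm has *memory* $S$ if, once its random bits are fixed, it operates with a state in $\{0,1\}^S$ as follows. Each test is determined by the state and the number of tests made so far. The next state is determined by these and the answer. Randomness and computation between tests are free. A CoEA that keeps $O(n)$ bits for each of $\lambda$ individuals in its populations and archives has memory $O(\lambda n)$.

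**Theorem 4.5.** *Consider $m\times m$ games with a strict equilibrium. Let $c\log m\le S\le m$, where $c$ is a sufficiently large constant. The least $T$ such that a dominance algorithm with memory $S$ succeeds within $T$ tests with probability at least $1/2$ on all these games satisfies*
$$\frac{m^2}{S}\,2^{-O(\sqrt{\log m})}\le T\le O\Bigl(\frac{m^2\log^2S}{S}\Bigr).$$

On $\{0,1\}^n$, every dominance-based CoEA with memory $2^{o(n)}$ thus needs $4^{n-o(n)}$ tests on some game. This is essentially the cost of enumerating all pairs, and it holds for every mutation and crossover operator.

Payoff values remove this barrier. Replacing payoffs by their ranks preserves dominance. The staircase search of [7, Lemma 3 and Observation 4] uses $O(m)$ evaluations and a few counters to locate a strict equilibrium of a given value, or to decide whether its value is larger or smaller. Binary search then solves the same instances with $O(m\log m)$ evaluations and $O(\log m)$ bits.

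#### 4.2.1 Lower bound.

Draw all $2m$ keys independently and uniformly. Fix the random bits and run the algorithm on $g_0$, extending it with arbitrary tests after it halts. A *segment* is the run of a given length from a given time and state, whether or not the actual run reaches that state.

For a segment $P$, let $Z(P,\delta)$ count the unordered pairs of distinct strategies such that

- the two strategies occur together in a test of $P$,
- their keys differ by at most $\delta$, and
- no strategy occurring in $P$ has its key between theirs.

Put
$$L=\lceil\sqrt{\log_2m}\rceil,\quad q=2^L,\quad h=LS,\quad \ell_i=hq^i,\quad \delta_i=\frac1{5\ell_{i+1}},\quad h_i=6\cdot64^ih.$$
Throughout, $m$ is sufficiently large. The next lemma shows that multiplying the length by $q$ and dividing the distance by $q$ increases the count by only a constant factor.

**Lemma 4.6.** *Every segment $P$ of length $\ell_i$ satisfies*
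$$\Pr\bigl(Z(P,\delta_i)>h_i\bigr)\le\varepsilon_i:=3e^{-64h}(2q2^S)^i.$$

*Proof.* A test involves at most six pairs of strategies, which settles $i=0$.

Let $P$ have length $\ell_{i+1}$. It consists of $q$ segments of length $\ell_i$, each starting in one of $2^S$ states. A pair counted by $Z(P,\delta_i)$ is also counted in the part where it is tested. By induction,
$$\Pr\bigl(Z(P,\delta_i)>qh_i\bigr)\le q2^S\varepsilon_i.$$
Writing $b=h_{i+1}=64h_i$, it suffices to prove
$$\Pr\bigl(Z(P,\delta_i)\le qh_i\ \text{ and }\ Z(P,\delta_i/q)>b\bigr)\le3e^{-64h}.\tag{3}$$

Condition on the set of strategies occurring in $P$ and on the order of their keys. Any keys that order this set in the same way produce the same segment, so the conditioning reveals nothing else.

These keys cut $[0,1]$ into $r\le4\ell_{i+1}+1\le1/\delta_i$ gaps. The gap lengths are distributed as $E_1/\Sigma,\dots,E_r/\Sigma$, where the $E_j$ are independent standard exponential variables and $\Sigma$ is their sum. The set $J$ of gaps whose endpoints occur together in a test is fixed by the conditioning, and
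$$Z(P,\delta)=|\{j\in J:E_j/\Sigma\le\delta\}|.$$

We may assume $r>b$. A Chernoff bound gives
$$\Pr(\Sigma\notin[r/2,2r])\le(\sqrt e/2)^r+(2/e)^r\le2e^{-b/6}.$$

Put $\eta=\delta_ir/2\le1/2$ and $J'=\{j\in J:E_j\le\eta\}$. If $\Sigma\in[r/2,2r]$, the event in (3) implies that $|J'|\le qh_i$ and that at least $b$ members of $J'$ satisfy $E_j\le4\eta/q$. Given $J'$, its members satisfy this independently, each with probability at most $(4\eta/q)/(1-e^{-\eta})\le8/q$. The probability that both conditions hold is therefore at most
$$\binom{qh_i}{b}\Bigl(\frac8q\Bigr)^b\le\Bigl(\frac e8\Bigr)^b\le e^{-b}.$$
Since $b\ge384h$, this proves (3). □

*Proof of the lower bound in Theorem 4.5.* We may assume $T\le m^2$, and Theorem 4.4 gives $T\ge m$. Put $\delta^*=(\ln m)/m$. If $\delta_0<\delta^*$, then $S\ge m2^{-O(L)}$ and we are done.

Otherwise, take the largest $i$ with $\delta_i\ge\delta^*$. Then
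$$\frac{m}{5q^2\ln m}<\ell_i\le m\le q^L.$$
In particular, $i\le L$. Since $2q2^S\le2^{3S}$, we get $\varepsilon_i\le2^{-4S}$.

Let $K$ consist of the pairs $(x,y)$ for which $\pi(x)$ directly follows $\pi(y)$ in the sorted list of all keys. These pairs are critical. With probability $1-o(1)$, the following three statements hold.

- We have $|K|\ge m/4$. Indeed, $\Pr(|K|=j)=\binom mj^2/\binom{2m}m$, a hypergeometric distribution with mean $m/2$ and variance $O(m)$.
- All gaps between consecutive keys are at most $\delta^*$. The failure probability is at most $(2m+1)(1-\delta^*)^{2m}=o(1)$.
- Every segment of length $\ell_i$ that starts within the first $T$ tests satisfies $Z(P,\delta_i)\le h_i$. This follows from Lemma 4.6 and a union bound over at most $m^22^S\le2^{3S}$ segments.

If $K$ is empty, we use any critical pair to define $g^*$. This case is part of the $o(1)$ failure probability.

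When the three statements hold, the run is covered by at most $2T/\ell_i$ segments, and each touches at most $h_i$ pairs of $K$. By (2), the success probability is at most $8Th_i/(m\ell_i)+o(1)$. Hence
$$T\ge\frac{m\ell_i}{32h_i}\ge\frac{m^2}{960\,q^2\,64^L\,LS\ln m}=\frac{m^2}S\,2^{-O(L)}.\qquad\square$$

#### 4.2.2 Upper bound.

*Proof of the upper bound in Theorem 4.5.* Break ties, and let $\mu=\lfloor S/(c'\log S)\rfloor$ for a large constant $c'$. Partition the game into $O(m^2/\mu^2)$ subgames with at most $\mu$ strategies per player. Solve them in turn by Theorem 4.1. Restart an attempt with fresh random bits whenever it exceeds twice the expected bound of $O(\mu\log\mu)$ tests.

Keep one incumbent pair, and replace it whenever the equilibrium of a subgame dominates it. The equilibrium of the whole game is found in its own subgame. It replaces the incumbent and is never replaced afterwards.

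An attempt is determined by its random bits and the answers received. So it suffices to store $O(\mu\log\mu)$ answers, together with $O(\log m)$ bits for counters and the incumbent. This fits in $S$ bits.

The expected number of tests is $O(m^2(\log\mu)/\mu)=O(m^2(\log^2S)/S)$. Stopping at twice this bound gives success probability at least $1/2$. □

## 5 CONCLUSION

Pairwise dominance carries enough information to solve every pseudo-Boolean bilinear game exactly with polynomially many tests. The reason is that, apart from ties, only long cycles obstruct an archive, and games of low rank have none. In arbitrary games, long cycles make the search as hard as sorting and force the product of tests and memory to be almost quadratic. Discarding payoff values has a provable cost in memory and, unless $\mathrm{NP}=\mathrm{RP}$, in computation.

We do not know the optimal exponent in Theorem 3.1. It is also open whether Theorem 3.7 can be improved to polynomial time, ideally by a standard population-based CoEA, and whether the bound of Theorem 4.1 can be attained deterministically.
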